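# The Number of Strings per Task Needed to Recover a Shared Weighted Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tasks that are distributions over strings on at least two letters. Each is computed by a minimal weighted automaton with $d$ states common to all tasks and $k$ further states. How many strings must each task supply for the shared automaton to be recoverable as the number of tasks grows? For $d\ge2$ the worst-case answer is exactly $2k+2$: with $2k+1$ strings, the data can be independent of all but one of the shared states. Fewer strings suffice when the shared automaton is hard to decompose. If its proper subautomata over $\mathbb C$ all lose at least $\kappa$ states, where $\kappa<d$, the worst-case answer is exactly $2\max(1,k+2-\kappa)$. For irreducible automata ($\kappa=d$) it is this number or one less. The matching estimator, which is not computationally efficient, uses an identity that interpolates between the vanishing of Hankel minors and the Amitsur–Levitzki theorem.

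## 1 Introduction

Multitask learning aims to make many small samples do the work of a large one. Rabusseau, Balle and Pineau [1] pursue this aim for weighted finite automata (WFA) by estimating a feature space shared between tasks. They bound the error on this space when the tasks share all their states and the noise is isotropic. Their bound improves with the number of tasks until a term quadratic in the noise takes over. In their synthetic experiments each task has $d$ shared and $k$ private states, and the gain disappears at $d=k=10$.

We ask how far any method can go in this second setting: with $N$ strings from each of $m$ tasks, when can the error on the shared space be driven to zero by increasing $m$? We show that $N=2k+1$ can be essentially useless for every $m$, while $N=2k+2$ gives error $O(m^{-1/2})$, with a constant depending on the distribution of tasks.

The threshold also depends on something that ranks do not record. The shared space is acted on by noncommuting transition matrices, and some noncommutative behavior cannot be imitated by $k$ private states. We measure this by an integer $\kappa$, the *cohesion* of the shared automaton. For $\kappa<d$, each additional unit of cohesion saves exactly two strings per task, down to a minimum of two. For a generic shared automaton with $d>k$, two strings per task suffice.

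**Related work.** Without private components, Duchi et al. [2] showed that a subspace containing many mean vectors can be recovered from two samples per user, and in general not from one. For $k=0$ our estimator is their cross-product estimator. Sharp rates for fully shared linear representations appear in [3].

For matrices with shared and private column spaces under Gaussian noise, Yang and Ma [4] proved an error floor for a particular spectral estimator, and a bias-corrected estimator is analyzed in [5]. Our lower bounds hold for all estimators. They concern sampled strings and imply nothing about the Gaussian model.

Exact per-task thresholds are known for finite mixtures [6] and for metalearning halfspaces [7]. The threshold of [6] grows with the number of distinct tasks, which is unrestricted here. We borrow from [6] the device of splitting a linear relation among tensor powers by sign. Our identity adapts Rosset's proof [8] of the Amitsur–Levitzki theorem [9], and belongs to the subject of tensor polynomial identities [10]. Its converse extends the classical staircase argument for that theorem. To our knowledge, no per-task threshold was previously known for automata with private states.

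## 2 Preliminaries

The alphabet $\Sigma$ is finite with $|\Sigma|\ge2$. We write $[K]=\{1,\dots,K\}$, and $\mathbf\Pi_V$ for the orthogonal projection onto $V$.

**Weighted automata and feature spaces.** A WFA computes a function $x\mapsto\boldsymbol\alpha^\top\mathbf A^x\boldsymbol\omega$, where $\mathbf A^x=\mathbf A^{x_1}\cdots\mathbf A^{x_{|x|}}$. The rank of a function is the least number of states needed to compute it. The joint rank of several functions is the least number needed when only $\boldsymbol\omega$ may differ between them.

The *shift* of $g:\Sigma^*\to\mathbb R$ by a string $v$ is $(v\cdot g)(u)=g(uv)$. A *feature space* is a finite-dimensional space of functions that is stable under shifts. Equivalently, it is obtained from a WFA by letting $\boldsymbol\omega$ vary. Let $C(f)$ be the span of the shifts of $f$, that is, the column space of its Hankel matrix.

**Theorem 1** ([1, Theorem 3]). *The joint rank of $f_1,\dots,f_m$ is $\dim(C(f_1)+\dots+C(f_m))$.*

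**Algebraic facts.** A feature space is *irreducible* if the shifts span all its endomorphisms. Isomorphisms of feature spaces are required to commute with shifts. We use four standard facts [11, 12].

- **(F1)** Two functions of rank at most $r$ that agree on strings of length less than $2r$ are equal.
- **(F2)** On an $r$-dimensional feature space, every shift is a linear combination of shifts by strings of length less than $r^2$.
- **(F3)** (Density theorem.) A sum of pairwise non-isomorphic irreducible spaces is direct. Its stable subspaces, even after complexification, are the partial sums. So $C(f)$ is the sum of the summands in which $f$ has a nonzero component.
- **(F4)** (Wedderburn.) A finite-dimensional unital complex algebra is the direct sum of its radical, which annihilates every simple module, and a subalgebra that is a product of full matrix algebras.

## 3 Shared Automata with Private States

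**The learning problem.** A *task* is a probability distribution on $\Sigma^*$. As in Baxter's model [13], tasks are drawn at random. Let $d\ge1$, $k\ge0$ and $r=d+k$.

**Definition 1.** *A $(d,k)$-environment with shared space $S$, a feature space of dimension $d$, is a probability law on tasks $f$ such that:*

1. *almost surely, $\operatorname{rank}(f)=r$ and $S\subseteq C(f)$;*
2. *$\mathbb P[g\in C(f)]<1$ for every function $g\notin S$.*

Condition 2 says that $S$ is everything the tasks have in common. The learner knows $d$ and $k$, and receives $N$ independent strings from each of $m$ independent tasks. The strings from one task have joint law $\mathbb Ef^{\otimes N}$.

Fix a finite set of prefixes $\mathcal P$ containing all strings of length less than $2r$. Let $U\subseteq\mathbb R^{\mathcal P}$ be the restriction of $S$ to $\mathcal P$. By (F1), $U$ has dimension $d$ and determines $S$. The learner returns a $d$-dimensional subspace $\hat U$, and its error is $\|\mathbf\Pi_U-\mathbf\Pi_{\hat U}\|_F$, as in [1, Theorem 5].

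**Example 1.** Let $p_0,\dots,p_3$ be distinct geometric distributions on the powers of one letter, with $p_0$ having the heaviest tail. Consider the tasks $p_0+\sum_{j=1}^3c_j(p_j-p_0)$. In environment $i\in[3]$, set $c_i=\pm\varepsilon$, set one of the other two coefficients, chosen uniformly, to $\pm\sqrt2\varepsilon$, and set the last to zero. Signs are independent and uniform, and $\varepsilon$ is small.

This is a $(2,1)$-environment with shared space $\operatorname{span}(p_0,p_i)$. The moments of $c$ up to order three do not depend on $i$, so three strings per task reveal nothing about $i$.

**Definition 2.** *The cohesion $\kappa(S)\in[d]$ is the least codimension of a proper stable subspace of the complexification of $S$.*

A sum of non-isomorphic irreducible spaces has cohesion equal to the smallest of their dimensions. Generic transition matrices generate the full matrix algebra, and so give cohesion $d$.

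**An identity for $k$ private states.** Given a lower bound $\kappa$ on the cohesion, put

$$n=\max(1,k+2-\kappa),\qquad e=k+1-n=\min(k,\kappa-1).$$

Let $\xi_1,\dots,\xi_{2e}$ be Grassmann variables, so that $\xi_i\xi_j=-\xi_j\xi_i$. Elements of even degree in them commute. On a finite-dimensional space $C$, take linear forms $a_1,\dots,a_n$, endomorphisms $X_1,\dots,X_{2e}$ and vectors $c_1,\dots,c_n$. Set

$$X=\sum_j\xi_jX_j,\qquad R=(\mathbf I-X^2)^{-1}=\mathbf I+X^2+\dots+X^{2e},$$

$$D=\text{the coefficient of }\xi_1\cdots\xi_{2e}\text{ in }\det\,(a_iRc_l)_{i,l\in[n]}.$$

The number $D$ is linear in each $a_i$, $X_j$ and $c_l$, and alternating in the $a_i$. The next result, like all those below, is proved in the supplementary material.

**Proposition 1.** *Let $S\subseteq C$ be feature spaces with $\dim(C/S)=k$ and $\kappa(S)\ge\kappa$. Let the $X_j$ range over the algebra $\mathfrak A$ spanned by the shifts on $C$.*

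*(a) If every $a_i$ vanishes on $S$, then $D=0$.*

*(b) Every $(k+1)$-dimensional space $L$ of linear forms on $C$ contains forms $a_1,\dots,a_n$ for which $D\ne0$, for some choice of the $X_j$ and $c_l$.*

For $n=k+1$, part (a) is the vanishing of minors of size $k+1$. For $n=1$, it is the Amitsur–Levitzki identity $\sum_\pi\operatorname{sgn}(\pi)X_{\pi(1)}\cdots X_{\pi(2k)}=0$ for $k\times k$ matrices.

**The estimator.** A *test* is a tuple $t=(x_1,\dots,x_{2e},v_1,\dots,v_n)$ of strings of length less than $r^2$. For $\mathbf u\in\mathcal P^n$, let $\mathbf\Phi(f)_{\mathbf u,t}$ be the value of $D$ on $C(f)$ when $a_i$ is evaluation at $u_i$, $X_j$ is the shift by $x_j$, and $c_l=v_l\cdot f$. Since

$$a_iX_{j_1}\cdots X_{j_p}c_l=f(u_ix_{j_1}\cdots x_{j_p}v_l),$$

each entry of the matrix $\mathbf\Phi(f)$ is a known homogeneous polynomial of degree $n$ in the values of $f$.

---

**Algorithm 1** Recovery of the shared space

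**Input:** $d$, $k$, $\kappa$, and $2n$ strings from each of $m$ tasks.

1. For each task, take the polynomial matrix $\mathbf\Phi(f)\mathbf\Phi(f)^\top$. Replace each monomial $f(z_1)\cdots f(z_{2n})$ by the indicator that the task's sample is $(z_1,\dots,z_{2n})$.
2. Let $\hat{\mathbf\Gamma}$ be the average of these $m$ matrices.
3. **Return** a $d$-dimensional subspace $\hat U$ minimizing $\operatorname{tr}(\hat{\mathbf\Gamma}\,\mathbf\Pi_{\hat U^\perp}^{\otimes n})$.

---

## 4 Theoretical Analysis

**The threshold.** Let $N^*(d,k,\kappa)$ be the least $N\ge1$ for which some estimator has error tending to zero in probability, as $m\to\infty$, in every $(d,k)$-environment with $\kappa(S)\ge\kappa$.

**Theorem 2.** *If $1\le\kappa<d$, then*

$$N^*(d,k,\kappa)=2\max(1,\;k+2-\kappa).$$

*If $\kappa=d$, then $N^*$ is this number or one less.*

Taking $\kappa=1$ imposes no restriction on $S$, and gives $2k+2$ for all $d\ge2$.

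**Lower bounds.** The squared error never exceeds $2d$. One string below the unrestricted threshold, it can be nearly that large.

**Theorem 3.** *Let $d\ge2$, $k\ge0$ and $\eta>0$. There is a finite family of $(d,k)$-environments, all with the same $\mathbb Ef^{\otimes(2k+1)}$, with the following property. If $\mathcal P$ contains all strings up to a sufficiently large length, then for every $m$, every estimator using $2k+1$ strings per task satisfies*

$$\mathbb E\|\mathbf\Pi_U-\mathbf\Pi_{\hat U}\|_F^2\ge2(d-1)-\eta$$

*in one of them. All their tasks are computed by $r$-state WFAs with nonnegative weights.*

The next theorem limits what cohesion can save. Its second part shows that the obstruction affects generic automata too.

**Theorem 4.** *(a) If $\kappa<d$, there are two $(d,k)$-environments with different shared spaces of cohesion $\kappa$ and the same $\mathbb Ef^{\otimes(2n-1)}$.*

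*(b) Let $\kappa=d\le k$. Let $h,h'$ be any distributions computed by $d$-state WFAs with positive weights, such that $S=C(h)$ and $S'=C(h')$ are irreducible, of dimension $d$, and non-isomorphic. Then there are $(d,k)$-environments with shared spaces $S$ and $S'$ and the same $\mathbb Ef^{\otimes(2n-2)}$.*

**Upper bound.** At $2n$ strings per task there is no error floor.

**Theorem 5.** *In every $(d,k)$-environment with $\kappa(S)\ge\kappa$, Algorithm 1 satisfies*

$$\mathbb E\|\mathbf\Pi_U-\mathbf\Pi_{\hat U}\|_F^2\le\frac{c_0}{\gamma^2m}.$$

*Here $c_0$ depends only on $d,k,|\Sigma|,|\mathcal P|$. The number $\gamma>0$, defined in the proof, depends on the environment but not on $m$.*

Environments with the same $\mathbb Ef^{\otimes N}$ produce identically distributed data from $N$ or fewer strings per task. Theorems 4 and 5 therefore prove Theorem 2. When $\kappa=d>k$, the only lower bound claimed is the trivial one, $N^*\ge1$.

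These results have two limitations. First, the lower bounds concern recovery of the representation. They do not assert a large prediction error, since the hidden states carry small weights, albeit independent of $m$. Second, Algorithm 1 uses exponentially many tests, and we do not optimize the number of tasks.

## 5 The Setting of the Synthetic Experiments

In the experiments of [1], $m$ tasks have joint rank exactly $d+mk$. Our examples can be adapted to this restriction, with environments that now depend on $m$.

**Corollary 6.** *Consider the environments of Theorem 3, of Theorem 4(a) with $d\ge2\kappa$, or of Theorem 4(b). For every $m$ and $\delta>0$, each can be replaced by a $(d,k)$-environment with the same shared space, in which $m$ tasks almost surely have joint rank $d+mk$, while the law of the data changes by at most $\delta$ in total variation.*

The worst-case error thus stays bounded away from zero under this restriction. For the sizes used in [1], namely $d=10$ and $k=0,5,10$, the thresholds $N^*(d,k,1)$ are $2$, $12$ and $22$. If the shared automaton is irreducible, $2$, $2$ and $4$ strings suffice. The relatedness measure of [1] depends only on ranks and cannot see this difference.

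## 6 Conclusion

The number of strings per task needed to recover a shared automaton is governed by the number of private states minus the cohesion of the shared ones. We determined it exactly for $\kappa<d$, and within one string for $\kappa=d$. Closing that gap and finding the optimal number of tasks at the threshold remain open.

---

# Supplementary Material

## 1 Proofs

### 1.1 Proof of Proposition 1

**(a)** Everything descends to $C/S$, so we may assume $\dim C=k$. If $n=k+1$, the $a_i$ are linearly dependent and $D=0$.

Suppose $n\le k$. The entries of $X$ anticommute with those of $X^{2j-1}$, so $\operatorname{tr}X^{2j}=-\operatorname{tr}X^{2j}=0$ for all $j\ge1$. The entries of $X^2$ lie in a commutative $\mathbb R$-algebra, and Newton's identities give $\det(\mathbf I-X^2)=1$.

By Jacobi's formula for the minors of an inverse, each $n\times n$ minor of $R$ is therefore, up to sign, a minor of $\mathbf I-X^2$ of size $k-n=e-1$. Such a minor has degree at most $2e-2$ in the $\xi_j$. By the Cauchy–Binet formula, so does $\det(a_iRc_l)$. Hence $D=0$.

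**(b)** Since $D$ is multilinear, it suffices to find a nonzero value after complexifying $C$, $S$, $L$ and $\mathfrak A$.

*Step 1: a matrix block seen by $L$.* The forms vanishing on $S$ make up a space of dimension $k$, so some $a_1\in L$ is nonzero on $S$. Let $S_1$ be the largest stable subspace of $S$ on which $a_1$ vanishes. Let $S_2\supseteq S_1$ be a maximal proper stable subspace of $S$. Then $S/S_2$ is a simple module of dimension at least $\kappa\ge e+1$.

By (F4), there are $E_{ij}\in\mathfrak A$, for $0\le i,j\le e$, such that $E_{ij}E_{pq}=\delta_{jp}E_{iq}$ and $E_{00}S\not\subseteq S_2$. The span of $\mathfrak AE_{00}S$ is a stable subspace of $S$ not contained in $S_1$. Thus $a_1(wE_{00}s)\ne0$ for some $w\in\mathfrak A$ and $s\in S$. The invertible elements span $\mathfrak A$, so we may take $w$ invertible.

The vectors $wE_{i0}s$ are independent, as one sees by applying $E_{0j}w^{-1}$. They span a space $Y$ of dimension $e+1$ on which $a_1\neq0$. The elements $wE_{ij}w^{-1}$ span an algebra that preserves $Y$ and restricts isomorphically onto $\operatorname{End}(Y)$.

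Choose a basis $y_0,\dots,y_e$ of $Y$ with $a_1(y_i)=\delta_{i0}$. Let $E'_{ij}$ be the elements of this algebra with $E'_{ij}y_l=\delta_{jl}y_i$. They satisfy $E'_{ij}E'_{pq}=\delta_{jp}E'_{iq}$ on all of $C$.

*Step 2: the other arguments.* The forms in $L$ that vanish on $Y$ make up a space of dimension at least $k-e=n-1$. Choose independent $a_2,\dots,a_n$ among them. Choose $c_2,\dots,c_n$ with $a_i(c_l)=\delta_{il}$ for $i,l\ge2$. Finally, take $c_1=y_e$ and

$$X=\sum_{i=1}^e\left(\xi_{2i-1}E'_{i-1,i-1}+\xi_{2i}E'_{i-1,i}\right).$$

*Step 3: evaluation.* Every $X_j$ preserves $Y$, so the first column of $(a_iRc_l)$ vanishes below its first entry. The determinant is therefore $(a_1Ry_e)\,Q$, where $Q=\det(a_iRc_l)_{i,l\ge2}$.

Consider the directed path $0\to1\to\dots\to e$, with the edge $i-1\to i$ labeled $\xi_{2i}$ and a loop at $i-1$ labeled $\xi_{2i-1}$. Then $a_1Ry_e$ is the sum, over walks of even length from $0$ to $e$, of the products of their labels. Every such walk uses all of $\xi_2,\xi_4,\dots,\xi_{2e}$. So $a_1Ry_e$ is annihilated by the ideal these variables generate.

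Modulo that ideal, $X^2=\sum_i\xi_{2i-1}^2E'_{i-1,i-1}=0$, and hence $Q=1$. The determinant thus equals $a_1Ry_e$. Exactly one walk uses each label once, and it contributes $\xi_1\xi_2\cdots\xi_{2e}$. Therefore $D=1$. ∎

### 1.2 Proof of Theorem 3

Both lower bounds use the following observation, which lets us work with unnormalized functions.

**Normalization.** Let $M=\sum_lw_lf_l^{\otimes N}$ be a finite sum, where $w_l>0$ and each $f_l$ is nonzero, nonnegative and summable. Draw the task $f_l/\|f_l\|_1$ with probability proportional to $w_l\|f_l\|_1^N$. Then $\mathbb Ef^{\otimes N}=M/\|M\|_1$, which depends only on $M$.

*Step 1: the tasks.* Let $N=2k+1$, $K\ge r$ and $0<\rho<1$. Put $\theta_j=1-\rho^{K+1-j}$ for $0\le j\le K$, so that $\theta_0$ is the largest. Fix a letter $\sigma$. Let $g_j(\sigma^\ell)=\theta_j^\ell$, with $g_j=0$ on all other strings.

For $c\in\mathbb R^K$ with $\|c\|_1<1$, the function $f_c=g_0+\sum_{j\ge1}c_jg_j$ is nonzero, nonnegative and summable. By (F3), $C(f_c)$ is spanned by $g_0$ and the $g_j$ with $c_j\ne0$.

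Suppose $c$ has $r-1$ nonzero entries. List the corresponding $\theta_j$, together with $\theta_0$, as $z_1<\dots<z_r=\theta_0$. Consider the automaton that starts in state $1$ and, on the letter $\sigma$, has a loop of weight $z_i$ at state $i$ and edges $i\to i+1$ of weight one. Its $i$th feature $\phi_i(\sigma^\ell)$ is the divided difference of $z\mapsto z^\ell$ at $z_1,\dots,z_i$. These features form a basis of $C(f_c)$, and Newton's interpolation formula gives

$$g_0=\sum_{i=1}^r\phi_i\prod_{l<i}(\theta_0-z_l).$$

All these coefficients are positive. Hence there is $\varepsilon\in(0,1)$ such that every such $f_c$ with $\|c\|_1<\varepsilon$ has positive final weights. From now on $\|c\|_1<\varepsilon$.

*Step 2: matching moments.* Let $M(c)$ be the average of $f_c^{\otimes N}$ over all sign changes of the entries of $c$. It is a tensor-valued polynomial of degree at most $2k+1$, even in each variable. Each of its monomials therefore involves at most $k$ variables.

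Let $Z$ be the finite-dimensional span of all the $M(c)$. A linear form that annihilates $M(c)$ for every $c$ with at most $k$ nonzero entries annihilates every coefficient of $M$. So these sparse $M(c)$ already span $Z$, and the convex cone $Q_0$ they generate has an interior point $M^*$ in $Z$.

For $I\subseteq[K]$ with $|I|=d-1$, call $c$ *admissible* if its support contains $I$ and has size $r-1$. Let $Q_I$ be the convex cone generated by the $M(c)$ with $c$ admissible. Every vector with at most $k$ nonzero entries is a limit of admissible vectors, so $Q_0\subseteq\overline{Q_I}$. In finite dimension, a convex set and its closure have the same interior. Thus $M^*$ is interior to every $Q_I$.

Choose one admissible $c$ for each admissible support. Subtracting small positive multiples of these $M(c)$ from $M^*$ leaves a point of $Q_I$. So $M^*$ is a finite positive combination of tensors $f_c^{\otimes N}$, with $c$ admissible, in which every admissible support occurs.

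Since $K\ge r$, these supports intersect exactly in $I$. Normalization gives a $(d,k)$-environment with shared space $S_I=\operatorname{span}\{g_j:j\in I\cup\{0\}\}$, whose data law does not depend on $I$.

*Step 3: the error.* For $i<j$, the cosine between $g_i$ and $g_j$ in $\ell_2$ is

$$\frac{\sqrt{(1-\theta_i^2)(1-\theta_j^2)}}{1-\theta_i\theta_j}\le2\sqrt{\frac{1-\theta_i}{1-\theta_j}}\le2\sqrt\rho.$$

Fix $K$, then take $\rho$ small and $\mathcal P$ large. The normalized restrictions of the $g_j$ are then arbitrarily close to an orthonormal family $\mathbf q_0,\dots,\mathbf q_K$. Let $U_I$ be the restriction of $S_I$. For uniformly random $I$, the matrix $\mathbb E\,\mathbf\Pi_{U_I}$ is arbitrarily close to

$$\mathbf q_0\mathbf q_0^\top+\frac{d-1}K\sum_{j\ge1}\mathbf q_j\mathbf q_j^\top.$$

Every estimator $\hat U$ is independent of $I$. We can therefore ensure that $\mathbb E\operatorname{tr}(\mathbf\Pi_{\hat U}\mathbf\Pi_{U_I})\le1+d^2/K+\eta/4$ for all estimators. Take $K\ge4d^2/\eta$ and use

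$$\|\mathbf\Pi_{\hat U}-\mathbf\Pi_{U_I}\|_F^2=2d-2\operatorname{tr}(\mathbf\Pi_{\hat U}\mathbf\Pi_{U_I}).$$

The bound holds on average over $I$, and hence for some $I$. ∎

### 1.3 Proof of Theorem 4

*Step 1: building blocks.* In every dimension there are positive matrices $(\mathbf A^\sigma)_{\sigma\in\Sigma}$ that generate the full matrix algebra. Indeed, generating it is a Zariski-open condition. The condition is met by a diagonal matrix with distinct entries together with a cyclic permutation, and the positive tuples are Zariski dense.

With the all-ones initial vector, such matrices define an irreducible feature space of the same dimension. Scaling them by different positive constants changes their traces, and so gives non-isomorphic spaces. For small constants all functions in the space are summable. In particular, pairs $h,h'$ as in (b) exist.

For (a), let $B$ be such a summable space of dimension $d-\kappa$, with matrices $\mathbf B^\sigma$. Let $b\in B$ have the all-ones final vector. Call a function *dominated* if its absolute value is at most a constant times $b$. Every element of $B$ is dominated. If $\rho>0$ is the least row sum of the $\mathbf B^\sigma$, then

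$$b(uv)\ge\rho^{|v|}b(u).\tag{1}$$

Take two further such spaces $T,T'$ of dimension $\kappa$, whose matrices $\mathbf T^\sigma,\mathbf T'^\sigma$ have operator norm at most $\rho/2$. Take functions $g_j(x)=\theta_j^{|x|}$ for $j\in[k+1]$, with $0<\theta_j<\rho$. Choose them so that $B$, $T$, $T'$ and the lines $\mathbb Rg_j$ are pairwise non-isomorphic. All their elements are dominated, by (1). Write $G_J=\operatorname{span}\{g_j:j\in J\}$.

*Step 2: the shared spaces.* We construct distinct $d$-dimensional spaces $S,S'$ of dominated functions, each of cohesion $\kappa$, with $S\cap S'=B$, $S/B\cong T$ and $S'/B\cong T'$. They will also have the following property.

> **(G)** Let $W$ be $S+G_J$, $S'+G_J$ or $S+S'+G_J$. If $f\in W$ is close to $b$, and all irreducible components of its image in $W/B$ are nonzero, then $C(f)=W$.

If $d\ge2\kappa$, take $S=B\oplus T$ and $S'=B\oplus T'$. The claims follow from (F3).

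If $d<2\kappa$, let $S$ be the feature space with all-ones initial vector and transitions

$$\begin{pmatrix}\mathbf B^\sigma&\mathbf Z^\sigma\\0&\mathbf T^\sigma\end{pmatrix}.$$

Choose the tuple $(\mathbf Z^\sigma)_\sigma$ not of the form $(\mathbf Z\mathbf T^\sigma-\mathbf B^\sigma\mathbf Z)_\sigma$ for any real matrix $\mathbf Z$. This is possible by counting dimensions, since $|\Sigma|\ge2$. Taking real parts excludes complex $\mathbf Z$ as well.

Both diagonal blocks are irreducible. So a nonzero proper invariant subspace other than the first block would be the graph of such a $\mathbf Z$, and none exists. The map from final vectors to functions has an invariant kernel that does not contain the first block, so it is injective. Thus $\dim S=d$, and $B$ is the only nonzero proper stable subspace of $S$, also over $\mathbb C$. Hence $\kappa(S)=\kappa$.

By (1), the contribution of the off-diagonal block at a string $x$ is at most a constant times

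$$\sum_{x=u\sigma v}b(u)(\rho/2)^{|v|}\le\frac2\rho\,b(x).$$

So $S$ consists of dominated functions. Define $S'$ in the same way from $T'$. Then $S\ne S'$ because $T\not\cong T'$, and so $S\cap S'=B$.

To check (G), apply (F3) to $W/B$, which gives $C(f)+B=W$. If $S\subseteq W$, then $(C(f)\cap S)+B=S$, which forces $S\subseteq C(f)$. The same holds for $S'$. In every case $B\subseteq C(f)$, so $C(f)=W$.

*Step 3: matching moments in (a).* Fix $t\in S\setminus B$ and $t'\in S'\setminus B$. Let $J$ be a uniform $k$-element subset of $[k+1]$, and let the $\zeta_j$ be independent uniform signs. Put

$$F=b+\varepsilon\Big(\zeta_0t+\sum_{j\in J}\zeta_jg_j\Big),\qquad F'=b+\varepsilon\Big(\zeta_0t'+\sum_{j\in J}\zeta_jg_j\Big).$$

For small $\varepsilon>0$ these functions are positive and summable. By (G), $C(F)=S\oplus G_J$ and $C(F')=S'\oplus G_J$.

Let $N=2n-1$ and $\Delta=\mathbb EF^{\otimes N}-\mathbb EF'^{\otimes N}$. If $\kappa>k$, then $N=1$ and $\Delta=0$, so (2) below holds with empty sums.

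Otherwise $N=2(k-\kappa)+3$. Expand $\Delta$. Terms containing neither $t$ nor $t'$ cancel. Every surviving term contains $t$ or $t'$ at least twice, and each $g_j$ an even number of times. It therefore involves at most $k-\kappa$ distinct $g_j$. Grouping terms by their multiset of factors shows that $\Delta$ is a sum of symmetric tensors over the spaces

$$W_I=S+S'+G_I,\qquad|I|=k-\kappa.$$

Each $W_I$ has dimension $(d+\kappa)+(k-\kappa)=r$ and contains both shared spaces.

By domination and (G), $W_I$ contains a nonempty open set $O_I$ of positive summable functions $f$ with $C(f)=W_I$. The tensors $f^{\otimes N}$ with $f\in O_I$ span the symmetric tensors of order $N$ over $W_I$, because a polynomial vanishing on $O_I$ is zero. So $\Delta$ is a finite sum $\sum_lw_lf_l^{\otimes N}$ with $f_l\in\bigcup_IO_I$. Equivalently,

$$\mathbb EF^{\otimes N}+\sum_{w_l<0}|w_l|f_l^{\otimes N}=\mathbb EF'^{\otimes N}+\sum_{w_l>0}w_lf_l^{\otimes N}.\tag{2}$$

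Apply normalization to both sides. Every task $f$ on the left has rank $r$ and satisfies $S\subseteq C(f)$. Condition 2 of Definition 1 holds because $\bigcap_J(S+G_J)=S$. The right side likewise gives an environment with shared space $S'$.

*Step 4: proof of (b).* Since all weights are positive, every element of $S$ is bounded in absolute value by a multiple of $h$, and every element of $S'$ by a multiple of $h'$. Both $h$ and $h'$ are at least a constant times $\rho^{|x|}$, for some $\rho>0$. Choose $g_j=\theta_j^{|x|}$ with $0<\theta_j<\rho$, so that $S$, $S'$ and the lines $\mathbb Rg_j$ are pairwise non-isomorphic. Put

$$F=h+\varepsilon\sum_{j\in J}\zeta_jg_j,\qquad F'=h'+\varepsilon\sum_{j\in J}\zeta_jg_j,\qquad N=2(k-d)+2.$$

A surviving term of $\Delta$ now contains $h$ or $h'$ at least once, and hence at most $k-d$ distinct $g_j$. So $\Delta$ is again a sum of symmetric tensors over the $r$-dimensional spaces $W_I$, with $|I|=k-d$. By (F3), we can choose the sets $O_I$ near $h+h'$. The argument ends as in Step 3. ∎

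### 1.4 Proof of Theorem 5

Let $\mathbf\Gamma=\mathbb E[\mathbf\Phi(f)\mathbf\Phi(f)^\top]$. For a $d$-dimensional $V\subseteq\mathbb R^{\mathcal P}$, put

$$\Psi(V)=\operatorname{tr}(\mathbf\Gamma\,\mathbf\Pi_{V^\perp}^{\otimes n})=\mathbb E\|\mathbf\Pi_{V^\perp}^{\otimes n}\mathbf\Phi(f)\|_F^2.$$

*Step 1: one task.* By (F1), we may identify $C(f)$ with its restriction $C\subseteq\mathbb R^{\mathcal P}$. The row vector $(\mathbf y_1\otimes\dots\otimes\mathbf y_n)^\top\mathbf\Phi(f)$ lists the values of $D$ over all tests, with $a_i=\langle\mathbf y_i,\cdot\rangle$. So the columns of $\mathbf\Phi(f)$ are alternating tensors over $C$.

Proposition 1(a) gives $\mathbf\Pi_{U^\perp}^{\otimes n}\mathbf\Phi(f)=0$, and hence $\Psi(U)=0$. By (F2), the shifts and vectors used in tests span $\mathfrak A$ and $C$. Proposition 1(b), multilinearity and compactness of the Grassmannian then give

$$\beta(f):=\min_{L\subseteq C,\ \dim L=k+1}\|\mathbf\Pi_L^{\otimes n}\mathbf\Phi(f)\|_F^2>0.$$

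Let $\mathbf y_1,\dots,\mathbf y_r$ be an orthonormal eigenbasis of $\mathbf\Pi_C\mathbf\Pi_{V^\perp}\mathbf\Pi_C$ on $C$, with eigenvalues $1\ge s_1\ge\dots\ge s_r\ge0$. Since $\dim(C\cap V^\perp)\ge k$, the first $k$ eigenvalues equal one. We have

$$\|\mathbf\Pi_{V^\perp}^{\otimes n}\mathbf\Phi(f)\|_F^2=\sum_{i_1,\dots,i_n}s_{i_1}\cdots s_{i_n}\big\|(\mathbf y_{i_1}\otimes\dots\otimes\mathbf y_{i_n})^\top\mathbf\Phi(f)\big\|^2\ge s_{k+1}\beta(f).$$

For the inequality, keep only indices at most $k+1$. By alternation only distinct indices contribute, so the factor $s_{k+1}$ occurs at most once. Moreover,

$$d\,s_{k+1}\ge\sum_is_i-k=d-\operatorname{tr}(\mathbf\Pi_C\mathbf\Pi_V)=\operatorname{tr}(\mathbf\Pi_{C^\perp}\mathbf\Pi_V).$$

*Step 2: averaging.* The positive semidefinite matrix $\mathbf G=\mathbb E[\beta(f)\mathbf\Pi_{C^\perp}]$ vanishes on $U$. Conversely, if $\mathbf y^\top\mathbf G\mathbf y=0$, then $\mathbf y\in C$ almost surely. By (F1), the elements of the various spaces $C(f)$ that restrict to $\mathbf y$ are all the same function. Condition 2 of Definition 1 puts this function in $S$, so $\mathbf y\in U$.

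Let $\gamma>0$ be the least eigenvalue of $\mathbf G$ on $U^\perp$. Step 1 gives

$$\Psi(V)\ge\frac1d\operatorname{tr}(\mathbf G\mathbf\Pi_V)\ge\frac\gamma d\operatorname{tr}(\mathbf\Pi_{U^\perp}\mathbf\Pi_V)=\frac\gamma{2d}\|\mathbf\Pi_U-\mathbf\Pi_V\|_F^2.\tag{3}$$

*Step 3: sampling.* Since $\hat U$ minimizes the empirical criterion and $\Psi(U)=0$,

$$\Psi(\hat U)\le\operatorname{tr}\big[(\mathbf\Gamma-\hat{\mathbf\Gamma})(\mathbf\Pi_{\hat U^\perp}^{\otimes n}-\mathbf\Pi_{U^\perp}^{\otimes n})\big]\le n\,\|\mathbf\Gamma-\hat{\mathbf\Gamma}\|_*\,\|\mathbf\Pi_U-\mathbf\Pi_{\hat U}\|_F.$$

Here $\|\cdot\|_*$ is the nuclear norm, and we telescoped the difference of tensor powers in operator norm. Together with (3), this yields

$$\|\mathbf\Pi_U-\mathbf\Pi_{\hat U}\|_F\le\frac{2dn}\gamma\|\mathbf\Gamma-\hat{\mathbf\Gamma}\|_*.$$

The matrix $\hat{\mathbf\Gamma}$ is the average of $m$ independent matrices with mean $\mathbf\Gamma$. Their size and entries are bounded in terms of $d,k,|\Sigma|,|\mathcal P|$. Hence $\mathbb E\|\mathbf\Gamma-\hat{\mathbf\Gamma}\|_*^2=O(1/m)$, with a constant depending only on these quantities. ∎

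### 1.5 Proof of Corollary 6

Each of these environments has finitely many tasks. Each task has the form $f=s+p$, with $s\in S$ and $C(f)=S\oplus C(p)$. Taking $\varepsilon$ and the neighborhoods in the constructions small enough, we have $s\ge0$.

Whenever a task is drawn, also draw $z$ uniformly from $[1-\varepsilon',1]$. Replace $f$ by the normalization of

$$x\mapsto s(x)+z^{|x|}p(x).$$

This function lies pointwise between $s$ and $f$, so it is nonnegative and summable.

The replacement multiplies the transitions of each private irreducible component by $z$. Each such component has a letter whose matrix has positive trace. Almost surely, then, the private components of independent tasks are non-isomorphic to one another and to the components of $S$. By (F3) and Theorem 1, each task has rank $r$ and $m$ tasks have joint rank $d+mk$. Two independent tasks share exactly $S$, which gives Condition 2 of Definition 1.

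By dominated convergence, the perturbed tasks tend to the original ones in $\ell_1$ as $\varepsilon'\to0$. For fixed $m$ and $N$, the law of the data therefore changes by at most $\delta$ once $\varepsilon'$ is small. ∎
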